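\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}

\title{On a short convergence proof for the multi-step extended
maximum residual Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the convergence theorem of Xiao, Yin and Zheng on the
multi-step extended maximum residual Kaczmarz method. It rests on the observation
that the selected row is, up to an additive error, a maximum residual row of the
underlying consistent system. The resulting bound implies the original one with
all its constants, and improves the decay of the mean squared error from
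$O(\nu^{k/2})$ to $O(k\nu^k)$ for the same factor $\nu<1$.

\medskip
\noindent{\bf Keywords.} Least squares, Extended Kaczmarz method, Greedy row
selection, Convergence rate.
\end{abstract}

\section{Introduction}

Let $A\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^m$, and suppose that the
least squares solution $x_*=A^\dagger b$ of the possibly inconsistent system
\begin{equation}\label{sys}
Ax=b
\end{equation}
is sought. Write $b=Ax_*+b_{\R(A)^\perp}$, where $\R(A)$ is the range of $A$ and
$A^Tb_{\R(A)^\perp}=0$. When $b_{\R(A)^\perp}=0$, the randomized Kaczmarz method
solves \eqref{sys} at a linear rate in expectation \cite{SV}. Extended Kaczmarz
methods treat the general case by subtracting from $b$ an approximation $z_k$ of
$b_{\R(A)^\perp}$. A randomized version was analyzed in \cite{ZF,Du}, and a
version with maximum residual control in \cite{PP,Popa}.

Xiao, Yin and Zheng \cite{XYZ} combined several random column steps with one
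greedy row step, which gives the multi-step extended maximum residual Kaczmarz
(MEMRK) method. Their convergence proof passes from the exact residual to the
residual perturbed by $z_{k+1}$ and then back again, with a weighted splitting of
a square in each direction. The recurrence so obtained is solved in two stages
with a restart at step $\lfloor k/2\rfloor$, as in \cite{ZF}. We know of no other
proof of their theorem, and the same double splitting appears in the recent
analysis of a related method \cite{BLXLW}.

In this paper, the entries of the exact residual are compared with each other
directly by the triangle inequality, so that a single scalar square has to be
split. Moreover, the auxiliary error is shown to decay at least as fast as the
contraction factor of the row step, so that the recurrence telescopes and no
restart is needed. Both steps have precedents. Greedy rules with an additive
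selection error were studied for consistent systems in \cite[Section 7.2]{Nut},
and the maximum residual method with fixed noise was analyzed in the maximum norm
in \cite{HN}. Summation in one pass was used for other extended methods in
\cite{Du} and \cite[Theorem 4.3]{Popa}, and the latter states a bound of the same
shape as ours.

Section \ref{sec2} recalls the method and its convergence theorem and contains the
complete proof. An exactly solvable example is worked out in Section \ref{sec3},
and Section \ref{sec4} concludes.

\section{The MEMRK method and its convergence}\label{sec2}

In this section, the method and the theorem of \cite{XYZ} are restated, and the
theorem is then derived from a stronger estimate.

Denote by $A^{(i)}$ the $i$th row of $A$, by $A_{(j)}$ its $j$th column and by
$v^{(i)}$ the $i$th entry of a vector $v$. Let $\sigma=\sigma_{\min}(A)$ be the
smallest nonzero singular value, let $\kappa(A)=\sigma_{\max}(A)/\sigma$, and put
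\[
\tau=\min_{1\le i\le m}\|A^{(i)}\|_2^2,\qquad
\gamma=m\max_{1\le i\le m}\|A^{(i)}\|_2^2,\qquad
\alpha=1-\frac{\sigma^2}{\|A\|_F^2}.
\]
We assume $\tau>0$, as the bound in \cite{XYZ} requires. The method is listed in
Algorithm \ref{alg}, where the columns are drawn independently and ties between
rows are broken arbitrarily.

\begin{algorithm}[!htbp]
\caption{The MEMRK method \cite{XYZ}}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, an integer $\omega\ge1$, $x_0$ and $z_0=b$
\For{$k=0,1,2,\ldots$}
  \State $z\gets z_k$
  \For{$t=1,\ldots,\omega$}
    \State Draw $j$ with probability $\|A_{(j)}\|_2^2/\|A\|_F^2$ and let
    $z\gets z-\dfrac{A_{(j)}^Tz}{\|A_{(j)}\|_2^2}A_{(j)}$
  \EndFor
  \State $z_{k+1}\gets z$ and $r_k\gets b-Ax_k-z_{k+1}$
  \State Take $i_k$ maximizing $|r_k^{(i)}|$ and let
  $x_{k+1}\gets x_k+\dfrac{r_k^{(i_k)}}{\|A^{(i_k)}\|_2^2}(A^{(i_k)})^T$
\EndFor
\end{algorithmic}
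\end{algorithm}

\begin{theorem}[{\cite[Theorem 2.2]{XYZ}}]\label{old}
Let $x_0\in\R(A^T)$, $\alpha_1\in(0,1)$ and $\beta_1=\alpha_1/(1-\alpha_1)$, and
set
\[
\nu=1-\frac{\alpha_1^2\sigma^2}{\gamma},\qquad
\mu=\frac{1+\beta_1}{\tau}+\frac{\alpha_1\beta_1}{\gamma}.
\]
Then the iterates of Algorithm \ref{alg} converge to $x_*$, and for all $k\ge0$,
\begin{equation}\label{oldbound}
\E\|x_k-x_*\|_2^2\le \nu^k\|x_0-x_*\|_2^2+
\bigl(\nu^{k-\lfloor k/2\rfloor}+\alpha^{\omega\lfloor k/2\rfloor}\bigr)
\frac{\mu\gamma}{\alpha_1^2}\,\kappa^2(A)\|x_*\|_2^2 .
\end{equation}
\end{theorem}

Three necessary corrections to the printed statement have been made here.
\begin{enumerate}
\item[(i)] The expectation is omitted in \cite{XYZ}, although the proof there
relies on an estimate in expectation. Without it the bound is false; see Example
\ref{ex}.
\item[(ii)] The relation $\beta_1-\alpha_1=\alpha_1\beta_1$ imposed in \cite{XYZ}
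forces $\beta_1=\alpha_1/(1-\alpha_1)\ge0$, so the accompanying condition
$\beta_1\le-1$ is a misprint. At $\alpha_1=0$ the bound is undefined.
\item[(iii)] The condition $x_0\in\R(A^T)$ is tacit in \cite{XYZ}. It is needed
because the component $(I-A^\dagger A)x_0$ is never changed by the iteration. For
an arbitrary $x_0$, all results below apply to $x_k-(I-A^\dagger A)x_0$, which is
the sequence started from $A^\dagger Ax_0$.
\end{enumerate}

The hypotheses of Theorem \ref{old} are kept for the rest of this section. Since
$\sigma^2\le\|A\|_F^2\le\gamma$, we have $0\le\alpha<\nu<1$. Define
\[
e_k=x_k-x_*,\qquad d_k=z_k-b_{\R(A)^\perp},\qquad
\theta=\alpha_1^2,\qquad c=\frac{1+\theta}{(1-\theta)\tau}.
\]
Initially $e_0\in\R(A^T)$ and $d_0=Ax_*\in\R(A)$. The updates add multiples of
rows and of columns, respectively, so the two errors stay in these subspaces.
Both updates are covered by the standard identity
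\begin{equation}\label{id}
\Bigl\|v-\frac{a^Tv+\delta}{\|a\|_2^2}\,a\Bigr\|_2^2
=\|v\|_2^2-\frac{(a^Tv)^2-\delta^2}{\|a\|_2^2},
\qquad a\ne0,\quad\delta\in\mathbb{R},
\end{equation}
which follows by expanding the square.

The first lemma is the classical estimate of \cite{SV,ZF}, also used in
\cite{XYZ}. Its proof is included for completeness.

\begin{lemma}\label{col}
For all $k\ge0$,
$\E\|d_k\|_2^2\le\alpha^{\omega k}\|Ax_*\|_2^2\le\nu^k\|Ax_*\|_2^2$.
\end{lemma}

\begin{proof}
Let $d=z-b_{\R(A)^\perp}\in\R(A)$ be the error before a column step. As
$A_{(j)}^Tz=A_{(j)}^Td$, identity \eqref{id} applies with $v=d$, $a=A_{(j)}$ and
$\delta=0$. Averaged over $j$, the squared error after the step is therefore
\[
\|d\|_2^2-\frac{\|A^Td\|_2^2}{\|A\|_F^2}\le\alpha\|d\|_2^2 .
\]
There are $\omega k$ such steps from $d_0=Ax_*$ to $d_k$, and
$\alpha^\omega\le\nu$.
\end{proof}

The second lemma is deterministic.

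\begin{lemma}\label{row}
For all $k\ge0$, $\|e_{k+1}\|_2^2\le\nu\|e_k\|_2^2+c\|d_{k+1}\|_2^2$.
\end{lemma}

\begin{proof}
Write $u=Ae_k$, $d=d_{k+1}$ and $i=i_k$, so that $r_k=-(u+d)$. For $l\ne i$, the
choice of $i$ gives
$|u^{(l)}|\le|u^{(i)}+d^{(i)}|+|d^{(l)}|\le|u^{(i)}|+|d^{(i)}|+|d^{(l)}|$. Hence
\begin{equation}\label{key}
\|u\|_\infty\le|u^{(i)}|+\sqrt2\,\|d\|_2 .
\end{equation}
From $e_k\in\R(A^T)$, \eqref{key} and the convexity of the square,
\[
\frac{\sigma^2}{m}\|e_k\|_2^2\le\|u\|_\infty^2
\le\frac{|u^{(i)}|^2}{\theta}+\frac{2\|d\|_2^2}{1-\theta}.
\]
Insert this lower bound for $|u^{(i)}|^2$ into \eqref{id}, taken with $v=e_k$,
$a=(A^{(i)})^T$ and $\delta=d^{(i)}$:
\[
\|e_{k+1}\|_2^2
=\|e_k\|_2^2-\frac{|u^{(i)}|^2-|d^{(i)}|^2}{\|A^{(i)}\|_2^2}
\le\Bigl(1-\frac{\theta\sigma^2}{m\|A^{(i)}\|_2^2}\Bigr)\|e_k\|_2^2
+\frac{1+\theta}{1-\theta}\,\frac{\|d\|_2^2}{\|A^{(i)}\|_2^2}.
\]
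The claim follows from $\tau\le\|A^{(i)}\|_2^2\le\gamma/m$.
\end{proof}

The two lemmas give the following result, which contains Theorem \ref{old}.

\begin{theorem}\label{new}
The iterates of Algorithm \ref{alg} converge to $x_*$ in mean square and almost
surely, and for all $k\ge0$,
\begin{equation}\label{newbound}
\E\|x_k-x_*\|_2^2\le\nu^k\bigl(\|x_0-x_*\|_2^2+kc\|Ax_*\|_2^2\bigr).
\end{equation}
Moreover, \eqref{oldbound} holds, even with the term
$\alpha^{\omega\lfloor k/2\rfloor}$ deleted.
\end{theorem}

\begin{proof}
By Lemmas \ref{col} and \ref{row},
\[
\nu^{-(k+1)}\,\E\|e_{k+1}\|_2^2\le\nu^{-k}\,\E\|e_k\|_2^2+c\|Ax_*\|_2^2,
\]
which telescopes to \eqref{newbound}. In particular
$\E\sum_k\|e_k\|_2^2<\infty$, so $e_k\to0$ in mean square and almost surely.

It remains to compare the two bounds, and we may assume $k\ge1$. By the
arithmetic--geometric mean inequality,
\[
k\nu^{\lfloor k/2\rfloor}\le k\nu^{(k-1)/2}\le1+\nu+\cdots+\nu^{k-1}
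\le\frac1{1-\nu}=\frac{\gamma}{\alpha_1^2\sigma^2}.
\]
Also $c\le\frac{1+\alpha_1}{(1-\alpha_1^2)\tau}=\frac{1+\beta_1}{\tau}\le\mu$ and
$\|Ax_*\|_2\le\sigma_{\max}(A)\|x_*\|_2$. Therefore
\[
k\nu^kc\|Ax_*\|_2^2\le
\nu^{k-\lfloor k/2\rfloor}\frac{\mu\gamma}{\alpha_1^2}\,\kappa^2(A)\|x_*\|_2^2 .
\qedhere
\]
\end{proof}

\section{An example}\label{sec3}

In this section, the statement and the rate are tested on a system for which the
error is known exactly. The iterates do not depend on $\alpha_1$, so taking $k$th
roots in \eqref{newbound} and then letting $\alpha_1\to1$ yields
\begin{equation}\label{rate}
\limsup_{k\to\infty}\bigl(\E\|x_k-x_*\|_2^2\bigr)^{1/k}\le1-\frac{\sigma^2}{\gamma}.
\end{equation}
For $x_*\ne0$, the bound \eqref{oldbound} gives only the square root of this
factor.

\begin{example}\label{ex}
Let $n\ge2$, $v=(1,0,\ldots,0)^T\in\mathbb{R}^n$ and
\[
A=\begin{pmatrix}I_n\\ I_n\end{pmatrix},\qquad
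b=\begin{pmatrix}2v\\ 0\end{pmatrix},\qquad x_0=0 .
\]
This system is inconsistent, with $x_*=v$, $\sigma^2=2$ and $\gamma=2n$.
\end{example}

Each column is drawn with probability $1/n$, and all columns but the first are
orthogonal to $b$. Until the first column is drawn, $z=b$, the residual vanishes
and the iterate stays at $0$. Once it is drawn, $z=(v^T,-v^T)^T=b_{\R(A)^\perp}$,
the next row step produces $x_*$, and nothing changes afterwards. Thus
$\|x_k-x_*\|_2^2$ equals $1$ with probability $(1-1/n)^{\omega k}$, and $0$
otherwise.

From this example, it is seen that the error equals $1$ with positive probability
for every $k$, whereas the right-hand side of \eqref{oldbound} tends to zero. So
the expectation in Theorem \ref{old} cannot be omitted. Moreover, for $\omega=1$
we have $\E\|x_k-x_*\|_2^2=(1-\sigma^2/\gamma)^k$, so \eqref{rate} holds with
equality.

\section{Conclusions}\label{sec4}

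The convergence theorem of the MEMRK method has been reduced to the comparison
\eqref{key}, the inequality $\alpha\le\nu$ and the standard estimates for a single
Kaczmarz step. The argument covers every admissible $\alpha_1$ and $\omega$ and
matrices of any rank. It implies the original bound and gives an asymptotic factor
that is attained in an example with $\omega=1$.

\end{document}
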